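# An Exact All-or-Nothing Threshold for Estimating the Order of Non-Parametric Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral estimators of the order of a non-parametric hidden Markov model (HMM) work when the smallest non-zero singular value of an integral operator exceeds the noise. This paper shows that this singular value is generically irrelevant, and determines the exact number of observations required. Let the emission densities be resolved on $M\to\infty$ cells, let $T_k$ be the centered integral operator of the pair $(Y_t,Y_{t+k})$, and put $\rho=\|\sum_{k\ne0}T_k\otimes T_k\|$. For every number of states, every non-trivial limiting configuration of the emission distributions and almost every transition matrix, the order is consistently estimated from $(1+\varepsilon)M/\rho$ observations. The emission distributions need not be linearly independent, and some of them may coincide. The estimator uses neither the mixing time nor a bound on the order. Conversely, when the emission distributions approach one another, $(1-\varepsilon)M/\rho$ observations do not suffice to rule out a single state. The exact threshold is also obtained under Sobolev smoothness. For a class of reversible chains that includes non-generic ones, we determine how many states can be certified at each non-critical sample size.

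## 1 Introduction

In a finite-state HMM, the observations $Y_1,\dots,Y_n$ are drawn independently given an unobserved Markov chain $(X_t)$, and the law of $Y_t$ depends on $X_t$ alone. The number $L$ of hidden states is the order. It has to be chosen before the other parameters are estimated or interpreted. This paper asks how many observations are needed to find it when the emission distributions are non-parametric.

The problem is already irregular in parametric models, where the likelihood ratio statistic can diverge (Gassiat and Keribin, 2000). For a fixed finite alphabet, penalized likelihood is nevertheless consistent (Gassiat and Boucheron, 2003).

Non-parametric HMMs with an invertible transition matrix are identifiable when the emission distributions are linearly independent (Gassiat et al., 2016), or merely distinct (Alexandrovich et al., 2016). Lehéricy (2019) gave two consistent estimators of the order, one by penalized least squares and one spectral. Du Roy de Chaumaray et al. (2022), building on Kwon and Mbakop (2021), threshold the singular values of the integral operator of two consecutive observations. At bandwidth $h$ in dimension $d$, and with $M=h^{-d}$, their guarantee requires $n\gtrsim t_{\rm mix}M^2/\sigma_L^2$, where $\sigma_L$ is the smallest non-zero singular value. Their threshold contains the unknown mixing time $t_{\rm mix}$. They also point out that no thresholding rule was available for a growing number of basis elements.

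Sharper results exist in special models. For two states and $M$ letters, order $M$ observations are necessary and sufficient, up to constants (Huang et al., 2016). Abraham et al. (2021, 2023) give minimax estimation rates for two states near independence. Van Vuren et al. (2024) count the states when $n/M\to\infty$ and the emissions are uniform on disjoint sets. For independent Gaussian mixtures, Gassiat and Naulet (2026) express the minimax cost of finding the order through the smallest separation between components. To our knowledge, these works leave open the exact sample size for the order of a non-parametric HMM.

We show that this sample size is generically $M/\rho$, where $\rho$ is at least the square of the *largest* singular value of the centered pair operator. Below it, the data cannot be consistently distinguished from an independent sample. Above it, all the states are found at once, however small $\sigma_L$ may be. Informally, the observations are spent on locating one informative direction among $M$. The way this direction correlates with itself and with the others across lags then reveals the remaining states at no further first-order cost. The estimator also supplies a rule, free of unknown constants, for a growing number of basis elements.

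Several tools are borrowed. Pairing cycle statistics with a second moment bound is the method used at the Kesten–Stigum threshold of block models (Mossel et al., 2015; Banerjee, 2018; see also Perry et al., 2018). Kong and Valiant (2017) estimate traces by cycles, and Bordenave and Collins (2019) use matrix-valued weights on paths. Bounding a state dimension by a Hankel rank goes back to Ho and Kalman (1966); see Zhang and Stine (2001) for the use of autocovariances in regime-switching models. Selecting the simplest model in a confidence set follows Donoho (1988), and the Sobolev weights are those of Ermakov (1990). The new step is that long cycles identify every irreducible component of $(T_k)$ whose strength exceeds the noise, including the directions of that component that lie far below the noise.

Section 2 introduces the operators and the estimator. Section 3 gives the properties of the estimator, and Section 4 the matching lower bounds. Section 5 treats two examples, and Section 6 concludes. The proofs are in the Appendix.

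## 2 Order of a HMM and families of integral operators

### 2.1 Hidden Markov model

The chain $(X_t)$ is stationary on $\{1,\dots,L\}$, with transition matrix $A$ and stationary law $\pi$. Put $D=\mathrm{diag}(\pi)$. The emission distributions $F_1,\dots,F_L$ live on any measurable space and may depend on $n$. The marginal law is $F=\sum_\ell\pi_\ell F_\ell$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

**Assumption 1.** The matrix $A$ is invertible, irreducible and aperiodic, and does not depend on $n$.

The data are used through a kernel $K(y,y')=\varphi(y)^\top\varphi(y')$. Here $\varphi$ is a bounded map into a Euclidean space, and may depend on $n$.

**Assumption 2.** We have $\|\int\varphi\varphi^\top dF\|\le2$ and $\sup_y\int K(y,y')^2dF(y')\le M$, for a known $M=M_n\to\infty$.

The main example is the *histogram kernel* $K(y,y')=M\,\mathbf 1\{y,y'\text{ lie in the same cell}\}-1$, for $M$ cells of $F$-mass $1/M$. Unknown masses are treated in Remark 1.

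Let $\mu_\ell=\int\varphi\,dF_\ell$, and let $\Gamma_n=(\mu_\ell^\top\mu_{\ell'})_{\ell,\ell'}$. The next assumption separates the size of this Gram matrix from its shape.

**Assumption 3.** There are $\gamma_n>0$ such that $\Gamma_n/\gamma_n\to\Gamma$, where $\Gamma\neq0$ and $\Gamma\pi=0$.

The condition $\Gamma\pi=0$ is automatic when $\varphi$ is centered, as for the histogram kernel. The rank of $\Gamma$ can be anything from $1$ to $L-1$.

### 2.2 Integral operators

For $k\ne0$, let $T_k=\mathbb E[\varphi(Y_0)\varphi(Y_k)^\top]$. For the histogram kernel, this is the centered integral operator of the binned pair $(Y_0,Y_k)$ on $L^2(F)$. If $\mu$ has columns $\mu_\ell$, then $T_k=\mu DA^k\mu^\top$ for $k\geq1$. By the polar decomposition of $\mu$, the sequence $(T_k)$ equals $B(A,\Gamma_n)$ up to an isometry and zero blocks, where

$$B_k(A,\Gamma)=\Gamma^{1/2}DA^k\Gamma^{1/2},\qquad B_{-k}=B_k^\top\qquad(k\ge1).\tag{1}$$

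A *family* is a sequence $B=(B_k)_{k\neq0}$ of real square matrices of a common size, with $B_{-k}=B_k^\top$. For a word $w=(k_1,\dots,k_m)$, write $B_w=B_{k_1}\cdots B_{k_m}$. For two families, the matrix $\Psi(C,B)=\sum_{k\ne0}C_k\otimes B_k$ is symmetric, and

$$\operatorname{tr}\Psi(C,B)^m=\sum_{|w|=m}\operatorname{tr}C_w\operatorname{tr}B_w.\tag{2}$$

All such sums below are finite or converge geometrically. The *strength* and the *degree* of a family are

$$\rho(B)=\|\Psi(B,B)\|,\qquad \deg B=\operatorname{rank}\,(B_{i+j-1}-B_{i+j})_{i,j\ge1}.$$

Testing $\Psi(B,B)$ on vectors $x\otimes x$ and $y\otimes y$ gives $\rho(B)\ge\|B_1\|^2$. If $B$ has the form (1) for any $\ell\times\ell$ stochastic matrix $A$, the block Hankel matrix above factors through the singular matrix $A-A^2$. Hence

$$\deg B\le\ell-1.\tag{3}$$

A family is closed under transposition, so it is an orthogonal direct sum of irreducible components, that is, of families with no non-trivial common invariant subspace. These components are unique up to simultaneous similarity. The degree is additive over them. By (2) and the Cauchy–Schwarz inequality, $\rho(B)$ is the largest of their strengths. Let $B^{>r}$ be the sum of the components of strength greater than $r$.

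**Definition 1.** Under Assumption 3, and with $B=B(A,\Gamma)$, the *visible order* at noise level $r\ge0$ is $V(r)=1+\deg B^{>r}$.

The function $V$ is non-increasing, is at most $L$, and equals $1$ for $r\ge\rho(B)$. To describe its generic form, regard $E=\operatorname{range}\Gamma$ as a subspace of the centered functions $L_0^2(\pi)$. Let $A^*$ be the adjoint of $A$ in $L^2(\pi)$.

**Assumption 4.** (a) The compressions of $A$ and $A^*$ to $E$ have no non-trivial common invariant subspace. (b) Both $\sum_{k\ge0}A^kE$ and $\sum_{k\geq0}A^{*k}E$ equal $L^2_0(\pi)$.

This assumption depends on $\Gamma$ only through its range. It always holds for $L=2$.

**Proposition 1.** *Let Assumptions 1 and 3 hold.*

1. *Under Assumption 4, $V(r)=L$ for every $r<\rho(B)$.*
2. *Fix $L$ points of a Euclidean space, not all equal, and let $\Gamma$ be their Gram matrix after centering under $\pi$. Then Assumption 4 holds for Lebesgue-almost every $A$.*
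3. *If $\Gamma$ has rank $L-1$, then $V(r)=L$ for $r<2\sigma^2$, where $\sigma$ is the smallest non-zero singular value of $B_1$.*

### 2.3 Estimator of the order of the HMM

Put

$$s=\sqrt{M/n},\qquad N=\min(M,n),\qquad J=\lfloor\ln\ln N\rfloor,\qquad b=\lceil\ln^2n\rceil.$$

Let $\mathcal T_m$ be the set of $t\in\{J+1,\dots,n-J\}^m$ whose coordinates differ pairwise by more than $2b$. For a word with lags $0<|k_i|\le J$, we estimate $\operatorname{tr}T_w$ by the cycle statistic

$$U_w=\frac1{|\mathcal T_m|}\sum_{t\in\mathcal T_m}\prod_{i=1}^mK(Y_{t_i+k_i},Y_{t_{i+1}}),\qquad t_{m+1}=t_1.$$

Enumerate the non-zero, finitely supported families with integer entries, of all sizes, as $C^1,C^2,\dots$, so that $C^i$ is supported on $|k|\le i$. Define

$$Z(C,m)=\sum_{|w|=m}\operatorname{tr}(C_w)\,U_w,\qquad \hat s=s+\Big(\sum_{k=1}^J|U_{(k,-k)}|\Big)^{1/2},$$

$$\tau(C,m)=J^2\,[\operatorname{tr}\Psi(C,C)^m]^{1/2}\,\big(s^m+N^{-1/8}\hat s^{\,m}\big).$$

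A *candidate with $\ell$ states* is a family $B'$ of the form (1), built from any $\ell\times\ell$ stochastic matrix, one of its stationary laws and any positive semi-definite matrix. It is *accepted* if

$$|Z(C^i,m)-\operatorname{tr}\Psi(C^i,B')^m|\le\tau(C^i,m)\qquad\text{for all }1\le i,m\le J.\tag{4}$$

The estimator $\hat L$ is the smallest number of states of an accepted candidate, with $\hat L=\infty$ if there is none. It depends only on the data, $K$ and $M$.

## 3 Properties of the estimator of the HMM order

### 3.1 Non-asymptotic results

Write $\bar s=s+\operatorname{tr}\Gamma_n$. The first result shows that the noise of a cycle of length $m$ is $s^m$, with no unknown constant raised to the power $m$ in the leading term.

**Proposition 2.** *Under Assumptions 1 and 2, there is $N_0$, depending only on $A$, such that the following holds for $N\ge N_0$. For every $m\le J$ and all real coefficients $a_w$ indexed by the words of length $m$ with lags at most $J$,*

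$$\mathbb E\Big(\sum_wa_w(U_w-\operatorname{tr}T_w)\Big)^2\le\big(4Lm\,s^{2m}+N^{-1/3}\bar s^{\,2m}\big)\sum_wa_w^2.$$

**Theorem 1.** *Under Assumptions 1 and 2, and for $N$ larger than a constant depending only on $A$,*

$$\mathbb P(\hat L>L)\le 7L/J.$$

### 3.2 Asymptotic results

**Theorem 2.** *Let Assumptions 1–3 hold, and suppose that $r=\limsup M/(n\gamma_n^2)$ is finite. Then*

$$\mathbb P\big(V(r)\le\hat L\le L\big)\to1.$$

By Proposition 1(3), the estimator is consistent for every admissible $A$ when $\Gamma$ has rank $L-1$ and $n\geq(1+\varepsilon)M/(2\sigma_n^2)$. Here $\sigma_n=\gamma_n\sigma$ plays the role of $\sigma_L$. By Proposition 1(1–2), it is generically consistent under a condition in which $\sigma_n$ does not appear.

**Remark 1 (unknown marginal law).** Suppose that the cells have unknown masses $p_a\ge1/M_0$, with $M_0\to\infty$ and $n/(M_0\ln M_0)\to\infty$. Compute frequencies $\hat p_a$ from the first $n_0$ observations, where $\max(M_0\ln M_0,\sqrt{nM_0})\ll n_0\ll n$. Then use $K(y,y')=\sum_a\mathbf 1_a(y)\mathbf 1_a(y')/\hat p_a-1$.

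Chernoff's bound, applied given the hidden states, yields $\max_a|\hat p_a/p_a-1|=O_P(\sqrt{M_0\ln M_0/n_0})$. So Assumption 2 holds with probability tending to one, for a known $M\sim M_0$. Also $\sum_a(\hat p_a-p_a)^2/p_a$ has mean $O(M_0/n_0)$, which is $o(\gamma_n)$ when $r<\infty$. Thus $\Gamma$ is the same as with the true masses. After $b$ further observations are discarded, the rest of the sample is independent of $\hat p$ up to $o(1)$ in total variation. Theorem 2 therefore applies conditionally on $\hat p$, with the same $r$.

## 4 Optimality of the threshold

Fix a probability measure $\nu$ and a partition into $M$ cells of mass $1/M$. A *histogram HMM* has marginal $\nu$ and emission densities, with respect to $\nu$, that are constant on the cells. Let $\mathcal H(A,\Gamma,\gamma_n)$ be the set of sequences of histogram HMMs with transition matrix $A$ that satisfy Assumption 3 for the histogram kernel.

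Call an estimator *conservative* if its probability of exceeding the number of states tends to zero along every sequence of histogram HMMs satisfying Assumption 1. By Theorem 1, $\hat L$ is conservative.

**Theorem 3.** *Let $A$ satisfy Assumption 1, let $B=B(A,\Gamma)$, and let $M\to\infty$ and $\gamma_n\to0$.*

1. *Suppose that $\liminf M/(n\gamma_n^2)>\rho(B)$. Let $\tilde L$ be any estimator that equals $1$ with probability tending to one under $\nu^{\otimes n}$. Then $\mathbb P(\tilde L=1)\to1$ along some sequence in $\mathcal H(A,\Gamma,\gamma_n)$.*
2. *Suppose that $A$ is reversible with positive eigenvalues and that $n\gamma_n^3\to0$. Suppose also that $M/(n\gamma_n^2)\to r\in(0,\infty)$, where $r$ is not the strength of a component of $B$. Then every conservative $\tilde L$ satisfies $\mathbb P(\tilde L\le V(r))\to1$ along some sequence in $\mathcal H(A,\Gamma,\gamma_n)$.*

In the second case, Theorems 2 and 3 show that $V(r)$ is exactly the number of states that can be certified. The first case, with Theorem 2 and Proposition 1, gives the main result.

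**Corollary 1 (all or nothing).** *Let Assumptions 1 and 4 hold, let $M\to\infty$, and put $\rho_n=\gamma_n^2\rho(B)\sim\|\sum_{k\ne0}T_k\otimes T_k\|$.*

- *If $\liminf n\rho_n/M>1$, then $\mathbb P(\hat L=L)\to1$ along every sequence in $\mathcal H(A,\Gamma,\gamma_n)$.*
- *If $\limsup n\rho_n/M<1$ and $\gamma_n\to0$, then no estimator is consistent both on $\mathcal H(A,\Gamma,\gamma_n)$ and under $\nu^{\otimes n}$.*

The same transition occurs without any partition. Consider circular data on $\mathbb R/\mathbb Z$, with uniform marginal and emission densities $f_\ell$. For $\beta>0$, put $\|h\|_\beta^2=\sum_{\omega\ne0}|\omega|^{2\beta}|\hat h(\omega)|^2$. Let $\mathcal S$ be the set of sequences of such HMMs, with transition matrix $A$, that meet two conditions:

- The $L^2$ Gram matrix of the functions $f_\ell-1$ is $\gamma_n(\Gamma+o(1))$.
- Every $h$ in their span with $\|h\|_2^2=\gamma_n$ lies in the Sobolev ball $\|h\|_\beta\le R$.

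**Corollary 2 (exact Sobolev threshold).** *Let Assumptions 1 and 4 hold, let $\gamma_n=(a/n)^{2\beta/(4\beta+1)}$, and put*

$$a^*=\frac{(4\beta+1)^{1+1/(2\beta)}}{2\beta+1}\,\frac{R^{1/\beta}}{\rho(B)}.$$

*If $a>a^*$, then $\hat L$ is consistent along every sequence in $\mathcal S$, for a kernel depending only on $\beta$, $R$ and $\gamma_n$. If $a<a^*$, no estimator is consistent both on $\mathcal S$ and for independent uniform observations.*

## 5 Two examples

The simulations of Du Roy de Chaumaray et al. (2022) use $A=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top/3$, with $\lambda\in(0,1)$. Here $B_k=\lambda^{|k|}\Gamma/3$, so all components have dimension one. Each non-zero singular value $\sigma_j$ of $\gamma_nB_1$ contributes one visible state at

$$n=\frac{M(1-\lambda^2)}{2\sigma_j^2}.$$

Under the conditions of Theorem 3(2), each of these steps is exact. For this exceptional matrix the smallest singular value does matter, so Assumption 4 cannot simply be removed from Corollary 1. Since $\sigma_j$ is proportional to $\lambda$, slower mixing lowers every threshold.

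Now let the chain move on the path $1-2-3$, crossing each edge with probability $\theta<1/3$. Let $F_1=F_2\neq F_3$, or let $\|\mu_1-\mu_2\|^2=o(\gamma_n)$. Then $E$ is spanned by $(-1,-1,2)$, and $B$ has a single non-zero component, proportional to

$$\tfrac34(1-\theta)^{|k|}+\tfrac14(1-3\theta)^{|k|}.$$

Its degree is $2$. All three states are therefore recovered at the threshold for detecting dependence, although the third singular value of the uncentered pair operator is zero or negligible.

## 6 Conclusion

For almost every transition matrix, finding the order of a non-parametric HMM costs, to first order, exactly as much as detecting that the observations are dependent. The cost is $M/\rho$.

The results have limits. The transition matrix is fixed, and the lower bounds require $\gamma_n\to0$. For exceptional models outside Theorem 3(2), the upper and lower bounds need not meet. Finally, $J$ grows very slowly. The estimator establishes the exact limit, but we make no claim about its performance at moderate sample sizes.

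## Appendix A. Preliminary results

The following lemmas are proved in Appendix C. Throughout, $c$ denotes a positive constant that does not depend on $n$ or $m$ and may change from line to line.

**Lemma 1.** *Let $S_n\to S$ and $S_n'\to S'$ be real symmetric matrices of fixed sizes, let $x>0$, and let $J_n\to\infty$. Suppose that $|\operatorname{tr}S_n^m-\operatorname{tr}(S_n')^m|\le cJ_n^2x^m$ for $1\le m\le J_n$. Then $S$ and $S'$ have the same eigenvalues outside $[-x,x]$, with multiplicities.*

**Lemma 2.** *Consider only families supported on $|k|\le k_0$, and let $r>0$. Suppose that for every $C$ there is $c_C$ such that*

$$|\operatorname{tr}\Psi(C,B)^m-\operatorname{tr}\Psi(C,B')^m|\le c_C\,(r\rho(C))^{m/2}\qquad(m\ge1).$$

*Then $B^{>r}$ and $(B')^{>r}$ are similar.*

**Lemma 3.** *Let $\psi_1,\dots,\psi_p\in L^2(\nu)$ depend on $n$. Suppose that their Gram matrix $G$ satisfies $\operatorname{tr}G\to1$, $M\operatorname{tr}G^2\to1$ and $M\|G\|=O(1)$, with $M\to\infty$. Put $u=(u_1,\dots,u_L)^\top$, where $u_i=\sum_j\epsilon_{ij}\psi_j$ and the $\epsilon_{ij}$ are independent uniform signs. There are events $\mathcal G_n$, of probability tending to one, on which $\int uu^\top d\nu\to I$ uniformly and for which the following holds.*

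*Let $u,u'$ be independent copies, each conditioned on a sub-event of $\mathcal G_n$ of probability at least $1/2$, and put $W=\int uu'^\top d\nu$. Let $X,X'$ be independent copies of the chain, independent of $u,u'$. Let $\xi_\ell\in\mathbb R^L$ satisfy $\sum_\ell\pi_\ell\xi_\ell=0$, and put $B_k=\mathbb E\,\xi_{X_0}\xi_{X_k}^\top$. If $\gamma_n\to0$ and $\liminf M/(n\gamma_n^2)>\rho(B)$, then*

$$\mathbb E\prod_{t=1}^n\big(1+\gamma_n\,\xi_{X_t}^\top W\xi_{X_t'}\big)=O(1).$$

**Lemma 4.** *Consider a stationary HMM with a fixed irreducible aperiodic chain and densities $1+h_\ell$ with respect to $\nu$, where $\sum_\ell\pi_\ell h_\ell=0$ and $|h_\ell|\le\varepsilon\le1/2$. Put $q_k(y',y)=\mathbb E[h_{X_0}(y')h_{X_k}(y)]$. The conditional density of $Y_t$ given $Y_1,\dots,Y_{t-1}$ is*

$$1+\sum_{k=1}^{t-1}q_k(Y_{t-k},y)+O(\varepsilon^3),$$

*where the constant depends only on the chain.*

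## Appendix B. Proofs of the main results

**Proof of Proposition 1.** The family $B$ vanishes on the Euclidean complement of $E$. For $x,y\in E$ and $k\ge1$,

$$x^\top B_ky=\langle\Gamma^{1/2}x,A^k\Gamma^{1/2}y\rangle_\pi.$$

Since $A$ is invertible, the Cayley–Hamilton theorem gives

$$I\in\operatorname{span}(A,\dots,A^L).\tag{5}$$

(1) Suppose that $E=E_1\oplus E_2$ is an orthogonal invariant decomposition. For $f\in\Gamma^{1/2}E_1$ and $g\in\Gamma^{1/2}E_2$, we have $\langle f,A^kg\rangle_\pi=\langle g,A^kf\rangle_\pi=0$ for $k\ge1$. By (5), the same holds for $k=0$. So $\Gamma^{1/2}E_1$ is invariant under both compressions, and Assumption 4(a) makes the decomposition trivial. Thus $B$ has a single non-zero component.

Block $(i,j)$ of its Hankel matrix is the form $\langle A^{*(i-1)}\Gamma^{1/2}x,(A-A^2)A^{j-1}\Gamma^{1/2}y\rangle_\pi$. The operator $A-A^2$ is invertible on $L_0^2(\pi)$, so Assumption 4(b) gives $\deg B=L-1$.

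(2) On the set of stochastic matrices with positive entries, $\pi$ is a rational function of $A$. So is a basis of $E$, obtained by centering fixed functions. Condition (b) is a maximal rank condition. Condition (a) follows from another one, namely that the words of length at most $L^2$ in the two compressions, including the empty word, span all endomorphisms of $E$. Each condition therefore holds almost everywhere if it holds once.

Take $A=\mathbf 1\mathbf 1^\top/L+\varepsilon H$, where $H$ is any endomorphism of $\mathbf 1^\perp$, extended by $H\mathbf 1=0$, and $\varepsilon$ is small. Then $\pi$ is uniform. For (a), let $H$ act on $E$ as the nilpotent shift in an orthonormal basis. For (b), let $H$ permute cyclically an orthonormal basis of $\mathbf 1^\perp$ whose first vector lies in $E$.

(3) Here $E=L_0^2(\pi)$, so $B_1$ and $B_1-B_2$ are invertible on $E$. Let $B'$ be a component of size $d$ inside $E$. The Rayleigh quotient of $\Psi(B',B')$ at $\operatorname{vec}I$ is $d^{-1}\sum_k\|B'_k\|_{HS}^2\ge2\sigma^2$. For $r<2\sigma^2$, the family $B^{>r}$ is thus the whole restriction of $B$ to $E$, whose degree is $L-1$. ∎

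**Proof of Proposition 2.** Put $g=\operatorname{tr}\Gamma_n$ and $\Sigma_\ell=\int\varphi\varphi^\top dF_\ell$. Since $F_\ell\le F/\pi_\ell$, Assumption 2 gives

$$\|\mu_\ell\|^2\le g,\qquad\|\Sigma_\ell\|\le c,\qquad\|\Sigma_\ell\|_{HS}^2\le cM.$$

Fix words $w,w'$ and $t,t'\in\mathcal T_m$. Let $\zeta,\zeta'$ be the corresponding summands of $U_w,U_{w'}$.

*Step 1: a bound given the states.* Form the graph whose vertices are the observations in $\zeta\zeta'$ and whose edges are its $2m$ factors $K$. A vertex has degree two if it is shared by $\zeta$ and $\zeta'$, and degree one otherwise. With $v$ shared vertices, the graph consists of $2m-v$ paths and $z\le v/2$ cycles, a double edge counting as a cycle.

Given the states, the vertices are independent. A path contributes $\mu_{\ell_0}^\top\Sigma_{\ell_1}\cdots\Sigma_{\ell_{j-1}}\mu_{\ell_j}$. A cycle contributes the trace of a product of at least two matrices $\Sigma_\ell$. So the conditional expectation is at most

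$$c^m g^{2m-v}M^z\tag{6}$$

in absolute value. In particular, it is at most $(cn)^m\bar s^{\,2m}$.

*Step 2: decoupling.* Call $(Y_{t_i},Y_{t_i+k_i})$ a block of $\zeta$, and similarly for $\zeta'$. Say that $(i,j)$ is close if $|t_i-t'_j|\le b$. The close pairs form a partial matching. The close pairs and the remaining blocks occupy time intervals separated by at least $b-2J$.

By geometric ergodicity, making these groups independent changes the law of their states by at most $cme^{-b/c}$ in total variation. Since $m\le\ln\ln n$ and $b\geq\ln^2n$, this changes $\mathbb E\zeta\zeta'$ by at most $n^{-1}\bar s^{\,2m}$ for large $N$. In the same way $|\mathbb E\zeta-\operatorname{tr}T_w|\le n^{-1}g^m$, and $|\operatorname{tr}T_w|\le g^m$. It remains to bound $\mathbb EU_wU_{w'}-\operatorname{tr}T_w\operatorname{tr}T_{w'}$ with independent groups.

*Step 3: expansion.* Write the law of each close pair of blocks as the product of its two marginals plus a signed measure $\Delta_d$, where $d=t_j'-t_i$. Expand the product. The term with no $\Delta_d$ is $\operatorname{tr}T_w\operatorname{tr}T_{w'}$. Every other term is determined by a matching of some size $\alpha\ge1$ and by its offsets $d$. It occurs for at most $n^{2m-\alpha}$ pairs $(t,t')$, while $|\mathcal T_m|^2\ge n^{2m}/2$.

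If two matched blocks have no time in common, $\Delta_d$ is a signed mixture of products of four emission laws. The total mass of the mixture is at most $\min(2,ce^{-(|d|-2J)/c})$. For the at most four other offsets, split $\Delta_d$ back into the joint law and minus the product law. In the product law, the four vertices are treated as distinct.

For a fixed matching, we obtain a mixture of expectations of type (6) with $v\le2\alpha$. Its total mass, summed over the offsets, is at most $(cJ)^\alpha$. Moreover,

$$n^{-\alpha}g^{2m-v}M^z=g^{2m-v}s^v\,n^{v/2-\alpha}M^{z-v/2},$$

which is at most $N^{-1/2}\bar s^{\,2m}$ unless $\alpha=z=v/2$. There are at most $(m+1)^m$ matchings. So the terms with $\alpha>v/2$ or $z<v/2$ contribute at most $(cJ)^{2J}N^{-1/2}\bar s^{\,2m}$.

*Step 4: the remaining terms.* If $\alpha=z=v/2$, each matched block has both vertices shared, and each shared vertex lies on a double edge. The non-empty set of shared vertices is then closed under moving within a block and along an edge. Hence it contains every vertex.

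The two cycles therefore coincide through one of $2m$ rotations or reflections, which maps $w$ to $w'$. A reflection reverses the order and the signs of the lags. Each such symmetry contributes at most

$$2n^{-m}\operatorname{tr}\prod_{i=1}^m(A^{(k_i)}\Lambda),\qquad \Lambda_{\ell\ell'}=\pi_{\ell'}\iint K^2\,dF_\ell\,dF_{\ell'},$$

where $A^{(k)}$ is the stochastic matrix of $X_k$ given $X_0$. The rows of the non-negative matrix $\Lambda$ sum to at most $M$, so this contribution is at most $2Ls^{2m}$.

Now multiply by $|a_wa_{w'}|$ and sum. Each symmetry permutes the words, so Step 4 contributes at most $4Lms^{2m}\sum a_w^2$. For the other terms, use $(\sum|a_w|)^2\le(2J)^m\sum a_w^2$ and $(cJ)^{3J}=N^{o(1)}$. ∎

**Proof of Theorem 1.** We have $\operatorname{tr}T_{(k,-k)}=\|T_k\|_{HS}^2\le g^2$. By (5), the matrix $\Gamma_n^{1/2}D\Gamma_n^{1/2}$ is a fixed linear combination of the $B_k(A,\Gamma_n)$ with $k\le L$. Its trace is at least $g\min_\ell\pi_\ell$, so $\sum_{k=1}^L\|T_k\|_{HS}^2\ge g^2/c$.

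By Proposition 2 and Markov's inequality, with probability at least $1-3L/J$,

$$\sum_{k=1}^J\big|U_{(k,-k)}-\|T_k\|_{HS}^2\big|\le J^2(s^2+N^{-1/6}\bar s^{\,2}).$$

For large $N$, this implies

$$\bar s/(cJ)\le\hat s\le cJ\bar s.\tag{7}$$

Take $a_w=\operatorname{tr}C_w$, so that $\sum a_w^2=\operatorname{tr}\Psi(C,C)^m$ by (2). On the event (7),

$$\tau(C,m)\ge J^2\Big(\sum a_w^2\Big)^{1/2}\big(s^m+N^{-1/6}\bar s^{\,m}\big).$$

By Proposition 2, $Z(C,m)$ deviates from $\sum a_w\operatorname{tr}T_w$ by more than the right-hand side with probability at most $4L/J^3$. There are $J^2$ tests in (4). So, with probability at least $1-7L/J$, both (7) holds and the candidate $B(A,\Gamma_n)$ is accepted. ∎

**Proof of Theorem 2.** Choose $r'>r$ smaller than the strength of every component of $B^{>r}$. Suppose that $\mathbb P(\hat L<V(r))$ does not tend to zero. By the preceding proof, there are $\ell<V(r)$ and infinitely many $n$ with the following property. For some sample, (7) holds, and both $B(A,\Gamma_n)$ and a candidate with $\ell$ states are accepted.

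Divide these two families by $\gamma_n$, and call the results $B^n$ and $B'^n$. Then $B^n\to B$.

Fix a non-zero, finitely supported integer family $C$ of size $d$. We have $\operatorname{tr}\Psi(C,C)^m\le d^2\rho(C)^m$. For large $n$, we also have $(s/\gamma_n)^2\le r'$. Since $\bar s/\gamma_n$ is bounded, (7) gives $N^{-1/8}(\hat s/\gamma_n)^m\le(r')^{m/2}$ for all $m\le J$. Thus (4) yields

$$|\operatorname{tr}\Psi(C,B^n)^m-\operatorname{tr}\Psi(C,B'^n)^m|\le4dJ^2(r'\rho(C))^{m/2}\qquad(m\le J).\tag{8}$$

First take $C$ supported on $\pm k$, with $C_k=\begin{pmatrix}0&1\\0&0\end{pmatrix}$. Then $\|\Psi(C,B'^n)\|=\|B_k'^n\|$. Using (8) with an even $m\in\{J-1,J\}$ shows that $B_k'^n$ is bounded. Along a diagonal subsequence, $B'^n$ converges lag by lag to a family $B'$. By (3) and the lower semicontinuity of the rank, $\deg B'\le\ell-1$.

Next, Lemma 1 and (8) show that the eigenvalues of $\Psi(C,B)$ and $\Psi(C,B')$ agree outside $[-x,x]$, where $x^2=r'\rho(C)$. Hence

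$$|\operatorname{tr}\Psi(C,B)^m-\operatorname{tr}\Psi(C,B')^m|\le2Ld\,(r'\rho(C))^{m/2}\qquad(m\ge1).$$

Both sides are continuous and homogeneous of degree $m$ in $C$. The inequality therefore extends to all real finitely supported families.

Finally, truncate $B$ and $B'$ at a large lag $k_0\ge L$. The components of $B$ remain irreducible, since every $B_k$ with $k>L$ is a linear combination of $B_1,\dots,B_L$. For large $k_0$, those of $B^{>r}$ still have strength above $r'$. Also, a section of the Hankel matrix of $B^{>r}$ that involves only lags up to $k_0$ has rank $V(r)-1$.

By Lemma 2, the truncation of $B'$ has a direct summand similar to the truncation of $B^{>r}$. Therefore $V(r)-1\le\deg B'\le\ell-1$, which is a contradiction. ∎

**Proof of Theorem 3.** Write $\gamma=\gamma_n$, and let $\xi_\ell$ be the $\ell$-th column of $\Gamma^{1/2}$. Then $\sum\pi_\ell\xi_\ell=0$ and $\mathbb E\,\xi_{X_0}\xi_{X_k}^\top=B_k$.

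Let $e=(e_1,\dots,e_L)^\top$ be the first non-constant discrete cosines on the cells. They are centered, orthonormal and bounded by $\sqrt2$. Let $\psi_j$ be the indicator of cell $j$, projected orthogonally to $1,e_1,\dots,e_L$. Then $MG$ is a projection of rank $M-L-1$, so Lemma 3 applies. The resulting $u$ is uniformly bounded and orthogonal to $1$ and $e$. Condition it on $\mathcal G_n$.

(1) Let $P_u$ be the law of the sample for the emission densities $1+\sqrt\gamma\,\xi_\ell^\top u$. These are positive for large $n$, and any sequence of such models lies in $\mathcal H(A,\Gamma,\gamma_n)$. With $Q=\nu^{\otimes n}$,

$$\int\frac{dP_u}{dQ}\frac{dP_{u'}}{dQ}\,dQ=\mathbb E_{X,X'}\prod_{t=1}^n(1+\gamma\,\xi_{X_t}^\top W\xi_{X'_t}).$$

By Lemma 3 and the Cauchy–Schwarz inequality, $\mathbb E_uP_u(\tilde L\ne1)\le c\,Q(\tilde L\ne1)^{1/2}\to0$. For each $n$, choose a value of $u$ for which $P_u(\tilde L\ne1)$ is at most this average.

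(2) Split $\xi_\ell=\xi_\ell^++\xi_\ell^-$ along the invariant subspace of $B^{>r}$ and its orthogonal complement. The two parts are uncorrelated at all non-zero lags. Their families $B^+$ and $B^-$ satisfy $\deg B^+=V(r)-1=:q$ and $\rho(B^-)<r$. Let $P_u$ now have densities

$$1+\sqrt\gamma\,(\xi_\ell^+)^\top e+h_\ell,\qquad h_\ell=\sqrt\gamma\,(\xi_\ell^-)^\top u.$$

These models again form sequences in $\mathcal H(A,\Gamma,\gamma_n)$.

*A model with $V(r)$ states.* On $L^2_0(\pi)$, the operator $A$ is self-adjoint and $A-A^2$ is positive definite. The Hankel matrix of $B^+$ is thus a Gram matrix, and the $A$-invariant subspace generated by the coordinates of $\xi^+$ has dimension $q$. Let $\lambda_1\ge\dots\ge\lambda_q$ be the eigenvalues of $A$ on this subspace. They lie in $(0,1)$. Put $\lambda_0=1$ and $\lambda_{q+1}=0$.

On $q+1$ equally likely points, take conditional expectations $\Pi_0,\dots,\Pi_q$ onto nested partitions with $1,\dots,q+1$ blocks. The matrix

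$$A^\circ=\sum_{i=0}^q(\lambda_i-\lambda_{i+1})\Pi_i$$

is symmetric and stochastic, has positive entries, and has eigenvalues $\lambda_0,\dots,\lambda_q$. An isometry matching the eigenvectors transports $\xi^+$ to centered vectors $\xi^\circ_x$, whose family under $A^\circ$ is $B^+$. Let $Q$ be the HMM with chain $X^\circ$, transition matrix $A^\circ$ and densities $f_x=1+\sqrt\gamma\,(\xi_x^\circ)^\top e$. Since $\tilde L$ is conservative, $Q(\tilde L>V(r))\to0$.

*An intermediate model.* Let $\tilde P_u$ have hidden chain $(X^\circ,X)$, with independent coordinates, and densities $f_x+\tilde h_{x,\ell}$, where

$$\tilde h_{x,\ell}=\sqrt{f_x}\,h_\ell-f_x\int\sqrt{f_x}\,h_\ell\,d\nu.$$

We have $\sqrt{f_x}=1+(f_x-1)/2+O(\gamma)$, and $h_\ell$ is orthogonal to $1$ and $e$. So the integral is $O(\gamma^{3/2})$, and $\tilde h_{x,\ell}=h_\ell+O(\gamma)$. The marginal law is $\nu$.

The functions $q_k$ of Lemma 4 for $P_u$ and $\tilde P_u$ therefore differ by at most $c\gamma^{3/2}e^{-k/c}$. By that lemma, the one-step conditional densities differ by $O(\gamma^{3/2})$. They are bounded below, so the chain rule gives $\mathrm{KL}(P_u,\tilde P_u)\le cn\gamma^3\to0$, uniformly in $u$.

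*Comparison with $Q$.* Reveal $X^\circ$, which has the same law under $\tilde P_u$ and $Q$. With primes referring to $u'$,

$$\int\frac{\tilde h_{x,\ell}\tilde h'_{x,\ell'}}{f_x}d\nu=\int h_\ell h'_{\ell'}d\nu-\int\!\sqrt{f_x}h_\ell\, d\nu\int\!\sqrt{f_x}h'_{\ell'}d\nu=\gamma(\xi_\ell^-)^\top W\xi^-_{\ell'}+O(\gamma^3).$$

The second moment of the likelihood ratio of $\mathbb E_u\tilde P_u$ against $Q$ is thus at most $e^{cn\gamma^3}$ times the expectation in Lemma 3 for $\xi^-$. It is therefore bounded. By the Pinsker and Cauchy–Schwarz inequalities,

$$\mathbb E_uP_u(\tilde L>V(r))\le o(1)+c\,Q(\tilde L>V(r))^{1/2}\to0.$$

Choose $u$ as in part (1). ∎

**Proof of Corollary 2.** Put $\kappa=4\beta/(4\beta+1)$, $\Omega=((4\beta+1)R^2/\gamma_n)^{1/(2\beta)}$, and $v_\omega=(1-|\omega/\Omega|^{2\beta})_+$ for $\omega\ne0$. Riemann sums give $\sum v_\omega\sim4\beta\Omega/(2\beta+1)$ and $\sum v_\omega^2\sim\kappa\sum v_\omega$. Hence

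$$M_*:=\frac{(\sum v_\omega)^2}{\sum v_\omega^2}\sim\frac{4\beta+1}{2\beta+1}\,\Omega,\qquad\frac{M_*}{n\gamma_n^2}\to\frac{a^*}{a}\rho(B).$$

Let $a>a^*$. The kernel $K(y,y')=\sum v_\omega e^{2\pi i\omega(y-y')}$ satisfies Assumption 2 with $M=\sum v_\omega^2\sim\kappa^2M_*$. For $h$ in the span of the $f_\ell-1$,

$$\|h\|_2^2\ge\langle h,Kh\rangle\ge\|h\|_2^2-\Omega^{-2\beta}\|h\|_\beta^2\ge\kappa\|h\|_2^2.$$

So every limit point $\Gamma'$ of $\Gamma_n/\gamma_n$ satisfies $\kappa\Gamma\preceq\Gamma'\preceq\Gamma$. It has the same range as $\Gamma$, and hence satisfies Assumption 4.

Moreover, $(\kappa\Gamma)^{1/2}=H(\Gamma')^{1/2}$ for a contraction $H$. Thus $\kappa B_k=HB_k(A,\Gamma')H^\top$, and

$$\rho(B(A,\Gamma'))\ge\kappa^2\rho(B)>\lim M/(n\gamma_n^2).$$

Theorem 2 and Proposition 1, applied along subsequences, give consistency.

Let $a<a^*$. Replace $\Omega$ by $(1-\delta)\Omega$, with $\delta>0$ so small that $\lim M_*/(n\gamma_n^2)>\rho(B)$ still holds. Take as $\psi_j$ the functions $\sqrt2\cos2\pi\omega y$ and $\sqrt2\sin2\pi\omega y$ for $\omega\ge1$, multiplied by $(v_\omega/\sum v)^{1/2}$. Lemma 3 applies with $M=M_*$.

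The Sobolev Gram matrix of $u$ is $(1-\delta)^{2\beta}(R^2/\gamma_n)(I+o_P(1))$. Indeed, its diagonal entries equal $\sum v_\omega|\omega|^{2\beta}/\sum v_\omega$, and the other entries are centered with relative variance $O(1/\Omega)$. Hoeffding's inequality on a grid of polynomial size gives $\|u\|_\infty=O_P(\sqrt{\ln n})$.

So, on an event of probability tending to one, the densities $1+\sqrt{\gamma_n}\,\xi_\ell^\top u$ are positive and satisfy the conditions defining $\mathcal S$. Condition on this event and on $\mathcal G_n$, and repeat the proof of Theorem 3(1). ∎

## Appendix C. Proofs of the preliminary lemmas

**Proof of Lemma 1.** Fix $\lambda$ with $|\lambda|>x$. Take a closed disc centered at $\lambda$ that contains no other eigenvalue of $S$ or $S'$ and lies in $\{|z|\ge x'\}$, for some $x'>x$. Let $\chi_n$ be the product of the characteristic polynomials of $S_n$ and $S_n'$, and let $p$ be its degree. Integrating over the boundary of the disc, define

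$$h_n(z)=\frac1{2\pi i}\oint\frac{\chi_n(\zeta)-\chi_n(z)}{\chi_n(\zeta)(\zeta-z)}\,\zeta^{p-J_n}d\zeta.$$

This is a polynomial of degree less than $p$, with coefficients $O((x')^{-J_n})$. At a root $z$ of $\chi_n$, the value of $z^{J_n-p}h_n(z)$ is $1$ inside the disc and $0$ outside. For large $n$, the difference between the multiplicities of $\lambda$ in $S$ and $S'$ is therefore

$$\operatorname{tr}[S_n^{J_n-p}h_n(S_n)]-\operatorname{tr}[(S_n')^{J_n-p}h_n(S_n')]=O\big(J_n^2(x/x')^{J_n}\big).$$

This integer must be zero. ∎

**Proof of Lemma 2.** Write

$$\delta(w)=\operatorname{tr}B_w-\operatorname{tr}B'_w=\sum_jd_j\operatorname{tr}B_w^j,$$

where the $B^j$ are irreducible and pairwise non-similar, and the $d_j$ are the non-zero differences of multiplicities. If the sum is empty, there is nothing to prove. Otherwise, let $B^1$ have the largest strength $\rho_1$. We must show that $\rho_1\le r$.

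By (2) and the hypothesis with $C=B^j$,

$$\sum_{|w|=m}\delta(w)^2=\sum_jd_j\big[\operatorname{tr}\Psi(B^j,B)^m-\operatorname{tr}\Psi(B^j,B')^m\big]\le c(r\rho_1)^{m/2}.$$

We use the following consequence of the density theorem (Lang, 2002, Chapter XVII, §3). On a finite-dimensional direct sum of pairwise non-isomorphic simple modules over a unital algebra, the projection onto each summand is the action of an element of the algebra.

Applied to the free algebra on the lags, this gives finitely many real numbers $p_u$, indexed by words, such that $\sum p_uB_u^1=I$ and $\sum p_uB_u^j=0$ for $j\ne1$. Then $d_1\operatorname{tr}B_w^1=\sum_up_u\delta(uw)$. For even $m$, it follows that

$$\rho_1^m\le\operatorname{tr}\Psi(B^1,B^1)^m=\sum_{|w|=m}(\operatorname{tr}B_w^1)^2\le c(r\rho_1)^{m/2}.$$

Letting $m\to\infty$ gives $\rho_1\le r$. ∎

**Proof of Lemma 3.** Write $\epsilon_i=(\epsilon_{ij})_j$. For a symmetric matrix $H$, the variable $\epsilon_i^\top H\epsilon_{i'}$ has mean $\mathbf 1_{i=i'}\operatorname{tr}H$ and variance at most $2\operatorname{tr}H^2$. Apply this to $G$ and to $MG^2$. We obtain events $\mathcal G_n$ on which both matrices $(\epsilon_i^\top G\epsilon_{i'})$ and $(M\epsilon_i^\top G^2\epsilon_{i'})$ tend uniformly to $I$. In particular, $W$ is bounded.

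Let $P$ be the transition operator of $(X,X')$, and put $f(x,x')=\gamma_n\xi_x^\top W\xi_{x'}$. This function is centered. Define

$$f_1=\sum_{k\ge1}P^kf,\qquad \eta=(\pi\otimes\pi)(ff_1),\qquad f_2=\sum_{k\ge1}P^k(ff_1-\eta),\qquad \phi=1+f_1+f_2.$$

Then $P((1+f)\phi)=\phi+\eta+P(ff_2)$. For large $n$, we have $\phi\ge1/2$, and the right-hand side is at most $(1+\eta+c\|f\|_\infty^3)\phi$. Moreover,

$$\eta=\tfrac12\gamma_n^2\operatorname{vec}(W)^\top\Psi(B,B)\operatorname{vec}(W).$$

Iterating the positive operator $P((1+f)\,\cdot)$ gives

$$\mathbb E_{X,X'}\prod_{t=1}^n(1+f(X_t,X_t'))\le2\exp\big(\tfrac12\theta\|W\|_{HS}^2\big),\qquad \theta=n\gamma_n^2(\rho(B)+c\gamma_n).$$

By assumption, $\limsup\theta/M<1$.

Now fix $u'$, and remove the conditioning on $u$ at the cost of a factor $2$. The rows of $W$ are then the independent vectors $H\epsilon_i$, where $H$ has rows $(\epsilon_j')^\top G$. On $\mathcal G_n$, we have $HH^\top=(I+o(1))/M$. With a standard Gaussian vector $z$, the inequality $\cosh x\le e^{x^2/2}$ gives

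$$\mathbb Ee^{\theta\|H\epsilon_i\|^2/2}=\mathbb Ee^{\sqrt\theta\,z^\top H\epsilon_i}\le\mathbb Ee^{\theta z^\top HH^\top z/2}=\det(I-\theta HH^\top)^{-1/2}=O(1).$$

Taking the product over the $L$ rows completes the proof. ∎

**Proof of Lemma 4.** Let the row vector $p_t$ be the law of $X_t$ given $Y_1,\dots,Y_{t-1}$, and put $d_t=p_t-\pi$, so that $d_1=0$. Write $h(y)=(h_\ell(y))_\ell$. Bayes' formula gives $d_{t+1}=(d_t+\eta_t)A$, where

$$\eta_t(\ell)=p_t(\ell)\,\frac{h_\ell(Y_t)-p_t\cdot h(Y_t)}{1+p_t\cdot h(Y_t)}.$$

The vector $\eta_t$ has zero sum and is $O(\varepsilon)$. Powers of $A$ contract zero-sum row vectors geometrically, so $d_t=\sum_{k=1}^{t-1}\eta_{t-k}A^k=O(\varepsilon)$.

It follows that $p_t\cdot h=d_t\cdot h=O(\varepsilon^2)$. Hence $\eta_t$ differs from the zero-sum vector $(\pi_\ell h_\ell(Y_t))_\ell$ by $O(\varepsilon^2)$. Substituting this into the series gives

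$$d_t=\sum_{k=1}^{t-1}(\pi_\ell h_\ell(Y_{t-k}))_\ell\,A^k+O(\varepsilon^2).$$

The conditional density of $Y_t$ is $1+d_t\cdot h(y)$, which gives the stated expansion. ∎
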